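# What if the signs differ?

Claude

*Autonomous unpublished manuscript*

# Sharp limits for continuous and discrete submodular optimization beyond the orthant

Abstract— **Bunton and Tabuada showed that a convex submodular loss plus a monotone submodular penalty on the support can be minimized exactly over the nonnegative orthant. For three classes of nonnegative losses, we determine how much of this guarantee remains when the variables may take either sign. With polynomially many value queries to the penalty, the best approximation ratio is exactly $(2+4\sqrt2)/7\approx1.094$ for quadratic denoising on graphs, $4/3$ for convex denoising with a nonnegative submodular regularizer that vanishes at the origin, and $2(\kappa+1)/(\kappa+3)$ for submodular losses of condition number $\kappa$. We also find the exact dependence of each ratio on the curvature of the penalty. Given an exact convex solver, one algorithm attains all of these ratios. For explicitly given penalties, a polynomial-time improvement would approximate vertex cover within a factor below two.**

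## I. Introduction

Many estimation problems ask for a vector that fits the data and has a plausible pattern of nonzero entries. Submodular set functions describe such patterns well [1], which leads to the problem

$$\underset{\mathbf x}{\text{minimize}}\ \ f(\mathbf x)+g(\operatorname{supp}(\mathbf x)).\tag{1}$$

Bunton and Tabuada [2], [3] proved that (1) can be solved exactly over $\mathbb R^n_{\ge0}$ when $f$ is convex and submodular and $g$ is monotone and submodular. They also applied their method on all of $\mathbb R^n$, to the denoising loss

$$f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf y\|^2+\mu\sum_{i=1}^{n-1}(x_i-x_{i+1})^2.\tag{DN}$$

Their theorem does not cover this case, because the support map on $\mathbb R^n$ fails their compatibility assumption. We ask how far the guarantee can be extended to signed variables.

For modular penalties, nothing is lost. Atamtürk and Gómez [4] treated nonnegative variables with M-matrix quadratics, and Han, Gómez and Pang [5] handled signed variables by using two indicators per coordinate. For general penalties, El Halabi and Jegelka [6] give bicriteria guarantees in terms of weak submodularity parameters. Their lower bound concerns abstract set functions.

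Three multiplicative bounds follow by elementary means when $f\ge0$. Replacing a penalty of curvature $c$ by a modular one gives $1/(1-c)$, as in [7]. Replacing a loss of condition number $\kappa$ by a separable one gives $\kappa$. Charging the positive and negative supports separately gives $2$.

We show that the optimal ratios are the following, where $\xi=\min\{c,\,2-\sqrt2\}$. The classes of losses are defined in Section II.

| Class of losses | Curvature at most $c$ | Any curvature |
|---|---|---|
| Quadratic denoising, $\mathcal G$ | $\dfrac{4-2\xi}{4-3\xi+\xi^2}$ | $\dfrac{2+4\sqrt2}{7}$ |
| Convex denoising, $\mathcal D$ | $\dfrac{4}{4-c}$ | $\dfrac43$ |
| Condition number $\kappa$, $\mathcal W_\kappa$ | $\dfrac{2(\kappa+1)}{2(\kappa+1)-\min\{\kappa-1,\,c\kappa\}}$ | $\dfrac{2(\kappa+1)}{\kappa+3}$ |

Table I: Optimal approximation ratios for (1) on $\mathbb R^n$.

Each ratio is attained with polynomially many convex solves and evaluations of $g$. Improving it by any constant takes exponentially many evaluations of $g$. The ratio $(2+4\sqrt2)/7$ is already optimal for the loss (DN) with $\mu=\sqrt2/4$.

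Several tools come from earlier work. We use the parameterization of [2], which rests on Topkis's theorem [8], and the split indicators of [5]. Duplicating the variables is the standard device for submodular vertex cover and two-variable constraints [9], [10]. Splitting off a modular part of the penalty follows [7], and our query bound uses the hidden-set method of [11], [12]. Our contribution is a rounding rule and a lower bound governed by the same function, together with the sharp inequalities on losses that make them meet.

Section II states the problem. Section III gives the algorithm and reduces its analysis to one inequality about the loss. Section IV proves that inequality for each class. Section V gives the matching lower bounds, and Section VI concludes.

## II. Problem setup and definitions

Let $[n]=\{1,\dots,n\}$, and let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. A function $f$ on $\mathbb R^n$ is *submodular* if

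$$f(\mathbf x)+f(\mathbf x')\ge f(\mathbf x\vee\mathbf x')+f(\mathbf x\wedge\mathbf x')\quad\text{for all }\mathbf x,\mathbf x'.$$

For set functions, union and intersection take the place of $\vee$ and $\wedge$. We write $P(\mathbf x)=\{i:x_i>0\}$ and $N(\mathbf x)=\{i:x_i<0\}$, so that $\operatorname{supp}(\mathbf x)=P(\mathbf x)\cup N(\mathbf x)$. All norms are Euclidean.

*Problem 1:* Given $f:\mathbb R^n\to\mathbb R$ and $g:2^{[n]}\to\mathbb R$,

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ \ F(\mathbf x)=f(\mathbf x)+g(\operatorname{supp}(\mathbf x)).\tag{P}$$

We denote the optimal value by $F^*$. A point $\mathbf x$ has *ratio* $\rho$ if $F(\mathbf x)\le\rho F^*$.

*Assumptions:*

1) $f$ is nonnegative, convex, submodular and coercive;
2) $g$ is monotone and submodular, with $g(\varnothing)=0$;
3) $g$ has curvature [13] at most $c\in[0,1]$, meaning that for every $i$,
$$g([n])-g([n]\setminus\{i\})\ge(1-c)\,g(\{i\}).$$

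Assumption 3 is vacuous when $c=1$, and it says that $g$ is modular when $c=0$.

We study three classes of losses, each of which satisfies Assumption 1.

- The class $\mathcal G$ consists of the losses $\sum_i a_i(x_i-y_i)^2+\sum_{i<j}\mu_{ij}(x_i-x_j)^2$ with $a_i>0$ and $\mu_{ij}\ge0$. It contains (DN).
- The class $\mathcal D$ consists of the losses $\sum_i\ell_i(x_i)+\psi(\mathbf x)$. Each $\ell_i$ is nonnegative, convex and coercive. The regularizer $\psi$ is nonnegative, convex and submodular, with $\psi(\mathbf 0)=0$.
- The class $\mathcal W_\kappa$, for $\kappa\ge1$, consists of the nonnegative submodular losses that, for some $\alpha>0$, are $\alpha$-strongly convex with a $\kappa\alpha$-Lipschitz gradient.

A *convex solve* is an exact minimization of $f$ under constraints of the form $x_i\ge0$, $x_i\le0$ or $x_i=0$. As in [2], our algorithm uses this as a subroutine. For rational quadratic losses it is a convex quadratic program and takes polynomial time. Our query lower bounds allow complete knowledge of $f$ and unlimited computation.

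Two functions appear throughout:

$$h(S)=\min_{\operatorname{supp}(\mathbf x)\subseteq S}f(\mathbf x),\qquad \Psi_c(b,d)=\max\Big\{\,b+\frac{1-d}{2},\ \ 1-\frac{c(1-b)}{2}\Big\}.\tag{2}$$

## III. Optimization on a doubled lattice

We relax (P) to a submodular problem in two copies of $\mathbf x$, and then extract four candidate supports from its solution.

### A. Parameterization

Define

$$w_i=g([n])-g([n]\setminus\{i\}),\qquad w(S)=\sum_{i\in S}w_i,\qquad g_0=g-w.$$

Each $w_i$ is nonnegative, and every marginal value of $i$ under $g$ is at least $w_i$. Hence $g_0$ satisfies Assumption 2. Assumption 3 becomes

$$(1-c)\,g_0(\{i\})\le c\,w_i.\tag{3}$$

For $A,B,C,D\subseteq[n]$, let

$$h^\pm(A,B)=\min\{f(\mathbf x):P(\mathbf x)\subseteq A,\ N(\mathbf x)\subseteq B\}+w(A)+w(B),$$

$$H(A,B,C,D)=h^\pm(A,B)+h^\pm(D,C)+g_0(A\cup C)+g_0(B\cup D).$$

Order $A$ and $C$ by inclusion, and $B$ and $D$ by reverse inclusion. The quadruples then form a Boolean lattice $\mathcal M$ on $4n$ elements.

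**Lemma 3.1:** The function $H$ is submodular on $\mathcal M$.

*Proof:* Let $\mathbf x$ and $\mathbf x'$ attain $h^\pm(A,B)$ and $h^\pm(A',B')$. Then $\mathbf x\vee\mathbf x'$ is feasible for $(A\cup A',B\cap B')$, and $\mathbf x\wedge\mathbf x'$ is feasible for $(A\cap A',B\cup B')$. Since $f$ is submodular and $w$ is modular,

$$h^\pm(A,B)+h^\pm(A',B')\ge h^\pm(A\cup A',B\cap B')+h^\pm(A\cap A',B\cup B').$$

This handles the first two terms of $H$. For the third, submodularity and monotonicity of $g_0$ give

$$g_0(A\cup C)+g_0(A'\cup C')\ge g_0(A\cup A'\cup C\cup C')+g_0\big((A\cap A')\cup(C\cap C')\big).$$

The same inequality applies to the fourth term. ■

For vectors $\mathbf v\le\mathbf u$, we use the notation

$$U=\operatorname{supp}(\mathbf u),\quad V=\operatorname{supp}(\mathbf v),\quad I=\{i:0\notin[v_i,u_i]\},\quad J=U\cup V.\tag{4}$$

Note that $I\subseteq U\cap V$.

**Lemma 3.2:** Let $(A,B,C,D)$ minimize $H$, and let $\mathbf x$ and $\mathbf x'$ attain $h^\pm(A,B)$ and $h^\pm(D,C)$. Then $\mathbf u=\mathbf x\vee\mathbf x'$ and $\mathbf v=\mathbf x\wedge\mathbf x'$ satisfy

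$$f(\mathbf u)+f(\mathbf v)+w(U)+w(V)+g_0(I)+g_0(J)\le2F^*.\tag{5}$$

*Proof:* If $P$ and $N$ are the positive and negative supports of a minimizer of (P), then $H(P,N,N,P)\le2F^*$. It therefore suffices to bound the left side of (5) by $H(A,B,C,D)$.

Submodularity gives $f(\mathbf u)+f(\mathbf v)\le f(\mathbf x)+f(\mathbf x')$. Since $(u_i,v_i)$ is a rearrangement of $(x_i,x_i')$,

$$w(U)+w(V)\le w(A)+w(B)+w(C)+w(D).$$

Put $X=A\cup C$ and $Y=B\cup D$. Clearly $J\subseteq X\cup Y$. If $i\in I$, then $x_i$ and $x_i'$ are both positive or both negative, so $i$ lies in $A\cap D$ or in $B\cap C$. Thus $I\subseteq X\cap Y$, and $g_0(I)+g_0(J)\le g_0(X)+g_0(Y)$. ■

### B. Rounding

*Algorithm 1:*

1) Minimize $H$, and form $\mathbf v\le\mathbf u$ as in Lemma 3.2.
2) Choose $S\in\{I,J,U,V\}$ to minimize $h(S)+g(S)$.
3) Return a vector $\hat{\mathbf x}$ attaining $h(S)$.

By Lemma 3.1 and polynomial-time submodular minimization [14], this takes polynomially many convex solves and evaluations of $g$. The algorithm needs to know neither $c$ nor the class of $f$.

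We say that $f$ has *profile* $(p,q)$, where $p,q\ge0$ and $p+q\le1$, if

$$p\,h(J)+q\,h(I)\le\tfrac12\big(f(\mathbf u)+f(\mathbf v)\big)\quad\text{for all }\mathbf v\le\mathbf u.\tag{6}$$

**Theorem 3.3:** Under Assumptions 1–3, if $f$ has profile $(p,q)$, then

$$F^*\ge F(\hat{\mathbf x})\cdot\inf_{d\ge0}\Psi_c(pd+q,\,d).$$

*Proof:* Let $M$ be the minimum in step 2. Monotonicity of $g$ gives $F(\hat{\mathbf x})\le M$, and we may assume $M>0$. Define $b,d\ge0$ by

$$bM=\tfrac12\big(f(\mathbf u)+f(\mathbf v)\big)+g(I),\qquad dM=h(J)+g(I).$$

By (6) and $p+q\le1$, we have $bM\ge p\,dM+q\,(h(I)+g(I))$. Since $h(I)+g(I)\ge M$, it follows that $b\ge pd+q$. The function $\Psi_c$ is nondecreasing in its first argument, so it suffices to prove $F^*\ge M\,\Psi_c(b,d)$.

For the first term of $\Psi_c$, use $w(U)+w(V)\ge w(I)+w(J)$ and $g(J)\ge M-h(J)$ in (5):

$$2F^*\ge f(\mathbf u)+f(\mathbf v)+g(I)+g(J)\ge(2b+1-d)M.$$

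For the second term, put

$$\Omega=w(U\setminus I)+w(V\setminus I),\qquad\Delta=g_0(U)+g_0(V)-2g_0(I).$$

Submodularity of $g_0$ and (3) give $(1-c)\Delta\le c\,\Omega$. Equivalently,

$$\Omega+\tfrac12\Delta\ge\big(1-\tfrac c2\big)(\Omega+\Delta).$$

Monotonicity gives $g_0(J)-g_0(I)\ge\Delta/2$. We also have $2bM+\Omega+\Delta=F(\mathbf u)+F(\mathbf v)\ge2M$. Hence (5) yields

$$\begin{aligned}2F^*&\ge2bM+\Omega+g_0(J)-g_0(I)\\&\ge2bM+\big(1-\tfrac c2\big)(\Omega+\Delta)\\&\ge2bM+(2-c)(1-b)M=\big(2-c(1-b)\big)M.\end{aligned}$$
■

## IV. Three classes of losses

We now compute a profile for each class. Fix $\mathbf v\le\mathbf u$, and let $\Pi\mathbf z=(\mathbf z\wedge\mathbf u)\vee\mathbf v$ be the projection of $\mathbf z$ onto the box between them. Then $\operatorname{supp}(\Pi\mathbf z)\subseteq J$ and $\operatorname{supp}(\Pi\mathbf 0)=I$.

For any submodular $\varphi$, apply submodularity first to $\mathbf u,\mathbf z$ and then to $\mathbf u\wedge\mathbf z,\mathbf v$. This gives

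$$\varphi(\Pi\mathbf z)+\varphi(\mathbf u\vee\mathbf z)+\varphi(\mathbf v\wedge\mathbf z)\le\varphi(\mathbf u)+\varphi(\mathbf v)+\varphi(\mathbf z).\tag{7}$$

### A. Denoising losses

**Lemma 4.1:** Every $f\in\mathcal D$ has profile $(0,\tfrac12)$.

*Proof:* Inequality (7) with $\varphi=\psi$ and $\mathbf z=\mathbf 0$ gives $\psi(\Pi\mathbf 0)\le\psi(\mathbf u)+\psi(\mathbf v)$. Each $\ell_i$ is convex and nonnegative, so it is at most $\ell_i(u_i)+\ell_i(v_i)$ on $[v_i,u_i]$. Therefore $h(I)\le f(\Pi\mathbf 0)\le f(\mathbf u)+f(\mathbf v)$. ■

For quadratic losses we obtain a stronger bound. We first eliminate the coordinates in $I$ by the classical star–mesh transformation, and then argue one eigenvalue at a time.

**Lemma 4.2:** For every $\sigma\ge0$, every $f\in\mathcal G$ has profile

$$\Big(\frac1{(1+\sigma)^2},\ \frac{2\sigma}{(1+\sigma)^2}\Big).$$

*Proof:* Set $x_i=0$ for $i\notin J$, and minimize $f$ over the coordinates in $I$. Call the resulting function $\bar f$; its variables are indexed by $J\setminus I$. The restrictions $\bar{\mathbf u},\bar{\mathbf v}$ of $\mathbf u,\mathbf v$ to $J\setminus I$ satisfy $\bar{\mathbf v}\le\mathbf 0\le\bar{\mathbf u}$. Moreover,

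$$\bar f(\mathbf 0)=h(I),\quad\min\bar f=h(J),\quad\bar f(\bar{\mathbf u})\le f(\mathbf u),\quad\bar f(\bar{\mathbf v})\le f(\mathbf v).$$

The function $f$ is a nonnegative combination of squares $(z-z')^2$, where each of $z,z'$ is a variable or a constant. Setting a variable to zero preserves this form. So does minimizing over a variable, by the identity

$$\min_z\sum_k\omega_k(z-z_k)^2=\frac{\sum_{k<l}\omega_k\omega_l(z_k-z_l)^2}{\sum_k\omega_k}.$$

Each remaining variable keeps its own term $a_i(x_i-y_i)^2$. Complete the squares in the one-variable terms and rescale each variable by a positive factor. In the new coordinates,

$$\bar f(\mathbf x)=e+\|\mathbf x-\bar{\mathbf y}\|^2+\mathbf x^T\mathbf L\mathbf x,$$

with $e\ge0$ and $\mathbf L$ positive semidefinite. The signs of $\bar{\mathbf u}$ and $\bar{\mathbf v}$ are unchanged.

Let $\mathbf z=\bar{\mathbf u}+\bar{\mathbf v}$. Since $\langle\bar{\mathbf u},\bar{\mathbf v}\rangle\le0$,

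$$\|\bar{\mathbf u}-\bar{\mathbf y}\|^2+\|\bar{\mathbf v}-\bar{\mathbf y}\|^2\ge\|\bar{\mathbf y}\|^2+\|\mathbf z-\bar{\mathbf y}\|^2.$$

Convexity gives $\bar{\mathbf u}^T\mathbf L\bar{\mathbf u}+\bar{\mathbf v}^T\mathbf L\bar{\mathbf v}\ge\frac12\mathbf z^T\mathbf L\mathbf z$. Add these two inequalities and minimize the right side over $\mathbf z$.

Let $t_k\ge0$ be the eigenvalues of $\mathbf L$, and let $\eta_k$ be the coordinates of $\bar{\mathbf y}$ in a corresponding orthonormal eigenbasis. With $r_k=1/(1+t_k)$, we obtain

$$\frac{f(\mathbf u)+f(\mathbf v)}2\ge e+\sum_k\frac{\eta_k^2}{2}\Big(1+\frac{t_k}{2+t_k}\Big)=e+\sum_k\frac{\eta_k^2}{1+r_k}.$$

In the same basis,

$$h(I)=e+\sum_k\eta_k^2,\qquad h(J)=e+\sum_k(1-r_k)\eta_k^2.$$

The arithmetic–geometric mean inequality gives $(1-r_k+2\sigma)(1+r_k)\le(1+\sigma)^2$. Also $1+2\sigma\le(1+\sigma)^2$. Comparing term by term,

$$h(J)+2\sigma h(I)\le(1+\sigma)^2\,\frac{f(\mathbf u)+f(\mathbf v)}2.$$
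■

### B. Losses of bounded condition number

The next lemma bounds a function on a whole box by its values at two opposite corners. It does not use submodularity. For quadratics, it is closely related to Wielandt's inequality [15].

**Lemma 4.3:** Let $\varphi\ge0$ be $\alpha$-strongly convex on $\mathbb R^n$ with a $\kappa\alpha$-Lipschitz gradient. If $\mathbf v'\le\mathbf z\le\mathbf u'$, then

$$\varphi(\mathbf z)\le\frac{\kappa+1}{2}\big(\varphi(\mathbf u')+\varphi(\mathbf v')\big).$$

*Proof:* The convex conjugate $\varphi^*$ is $1/(\kappa\alpha)$-strongly convex and has a $1/\alpha$-Lipschitz gradient [16, Prop. 12.60]. Also $\varphi^*(\mathbf 0)=-\min\varphi\le0$.

Put $\theta=1/(\kappa+1)$ and $\mathbf s=\nabla\varphi(\mathbf z)$, and let $\mathbf s_+=\mathbf s\vee\mathbf 0$ and $\mathbf s_-=\mathbf s\wedge\mathbf 0$. The points $2\theta\mathbf s_+$ and $2\theta\mathbf s_-$ have midpoint $\theta\mathbf s$, and each is at distance $\theta\|\mathbf s\|$ from it. Smoothness, followed by strong convexity between $\mathbf 0$ and $\mathbf s$, gives

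$$\begin{aligned}\varphi^*(2\theta\mathbf s_+)+\varphi^*(2\theta\mathbf s_-)&\le2\varphi^*(\theta\mathbf s)+\frac{\theta^2}{\alpha}\|\mathbf s\|^2\\&\le2\theta\varphi^*(\mathbf s)-\frac{\theta(1-\theta)}{\kappa\alpha}\|\mathbf s\|^2+\frac{\theta^2}{\alpha}\|\mathbf s\|^2\\&=2\theta\varphi^*(\mathbf s).\end{aligned}$$

Fenchel's inequality and $\mathbf v'\le\mathbf z\le\mathbf u'$ now give

$$\begin{aligned}\varphi(\mathbf u')+\varphi(\mathbf v')&\ge2\theta\big(\langle\mathbf s_+,\mathbf u'\rangle+\langle\mathbf s_-,\mathbf v'\rangle-\varphi^*(\mathbf s)\big)\\&\ge2\theta\big(\langle\mathbf s,\mathbf z\rangle-\varphi^*(\mathbf s)\big)=2\theta\,\varphi(\mathbf z).\end{aligned}$$
■

**Lemma 4.4:** Every $f\in\mathcal W_\kappa$ has profile $\big(\tfrac12,\tfrac1{\kappa+1}\big)$.

*Proof:* Let $\mathbf z$ minimize $f$, and put $\varphi=f-f(\mathbf z)$. The point $\Pi\mathbf 0$ lies between $\mathbf v\wedge\mathbf z$ and $\mathbf u\vee\mathbf z$. Lemma 4.3 and (7) therefore give

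$$\varphi(\Pi\mathbf z)+\frac2{\kappa+1}\varphi(\Pi\mathbf 0)\le\varphi(\mathbf u)+\varphi(\mathbf v).$$

The same inequality holds for $f$, because $f(\mathbf z)\ge0$ and $1+2/(\kappa+1)\le2$. Finally, $h(J)\le f(\Pi\mathbf z)$ and $h(I)\le f(\Pi\mathbf 0)$. ■

### C. Approximation guarantees

**Theorem 4.5:** Let $g$ satisfy Assumptions 2 and 3. For $f$ in $\mathcal G$, $\mathcal D$ or $\mathcal W_\kappa$, Algorithm 1 attains the corresponding ratio in Table I.

*Proof:* We bound the infimum in Theorem 3.3 from below by the reciprocal of the stated ratio.

For $\mathcal D$, use Lemma 4.1. The second term of $\Psi_c(\frac12,d)$ equals $1-c/4$.

For $\mathcal W_\kappa$, use Lemma 4.4. For all $d\ge0$,

$$\Psi_c\Big(\frac d2+\frac1{\kappa+1},\,d\Big)\ge\max\Big\{\frac12+\frac1{\kappa+1},\ 1-\frac{c\kappa}{2(\kappa+1)}\Big\}=1-\frac{\min\{\kappa-1,c\kappa\}}{2(\kappa+1)}.$$

For $\mathcal G$, use Lemma 4.2 with $\sigma=1-\xi$. Then $p=(2-\xi)^{-2}\le\frac12$, so the first term of $\Psi_c(pd+q,d)$ is nonincreasing in $d$. At $d=\xi$ we have $pd+q=1/(2-\xi)$, and that term equals

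$$\frac1{2-\xi}+\frac{1-\xi}2=1-\frac{\xi(1-\xi)}{2(2-\xi)}=\frac{4-3\xi+\xi^2}{4-2\xi}.\tag{8}$$

This settles $d\le\xi$. If $\xi=2-\sqrt2$, then $p=\frac12$ and the first term is constant, which settles all $d$. Otherwise $\xi=c$. In that case the second term also equals (8) at $d=\xi$, and it is nondecreasing in $d$. ■

## V. Hard examples and lower bounds

### A. Two-variable cells

The hard losses are sums of copies of a function $\phi$ of two variables, which we call a *cell*. Each cell in Table II has $\phi(0,0)=1$. Its minimum on either coordinate axis is $b$, and its global minimum is $d$.

| Class | $\phi(x_1,x_2)$ | $b$ | $d$ |
|---|---|---|---|
| $\mathcal G$ | $\frac12(x_1-1)^2+\frac12(x_2+1)^2+\mu(x_1-x_2)^2$ | $\frac{1+4\mu}{2+4\mu}$ | $\frac{4\mu}{1+4\mu}$ |
| $\mathcal D$ | $\frac12\lvert x_1-1\rvert+\frac12\lvert x_2+1\rvert+\max\{\lvert x_1-x_2\rvert-1,0\}$ | $\frac12$ | $\frac12$ |
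| $\mathcal W_\kappa$ | $\frac14(x_1-x_2-2)^2+\frac1{4\kappa}(x_1+x_2)^2$ | $\frac1{\kappa+1}$ | $0$ |

Table II: Cells and their minima.

The entries for the two quadratic cells follow by differentiation. The third cell has Hessian eigenvalues $1$ and $1/\kappa$ and a nonpositive mixed derivative, so it lies in $\mathcal W_\kappa$.

In the second cell, the last term is a convex function of $z=x_1-x_2$ and is therefore submodular. The cell is at least $\frac12|z-2|+\max\{z-1,0\}\ge\frac12$, and it equals $\frac12$ at $(1,0)$ and $(0,-1)$.

Fix a cell and a curvature bound $c$. Write $\Psi=\Psi_c(b,d)$ and $\rho=1/\Psi$. Since $b\ge d\ge0$, we have $\Psi\ge\frac12$ and $\rho\le2$. For $n=2m$, define

$$f(\mathbf x)=\sum_{j=1}^m\phi(x_{2j-1},x_{2j}),\qquad g(S)=\lambda\big((1-c)|S|+c\,\gamma(S)\big),\tag{9}$$

where

$$\lambda=\max\Big\{1-b,\ \frac{1-d}{2-c}\Big\}\le1.$$

Here $\gamma$ is any function that satisfies Assumption 2 and has $\gamma(\{i\})\le1$ for all $i$. Every marginal value of $g$ then lies in $[\lambda(1-c),\lambda]$, so Assumptions 2 and 3 hold. The loss belongs to the same class as its cell.

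We call the sets $\{2j-1,2j\}$ *pairs*, and let $\tau(S)$ count the pairs that meet $S$.

**Lemma 5.1:** For the instance (9):

1) Every $\mathbf x$ with support $S$ satisfies $F(\mathbf x)\ge m-\lambda c\,(\tau(S)-\gamma(S))$.
2) If $R$ contains at most one element of each pair, then
$$F^*\le m\Psi+(m-|R|)+\lambda c\,\big(\gamma(R)-\tfrac m2\big).$$

*Proof:* For the first claim, replace $\gamma$ by $\tau$ in (9). The objective then separates over the pairs. A pair with zero, one or two nonzero entries costs at least $1$, $b+\lambda$ or $d+\lambda(2-c)$, respectively. Each of these is at least $1$.

For the second claim, use the axis minimizer in each pair that meets $R$, and use zero elsewhere. The cost is at most

$$(m-|R|)+bm+\lambda(1-c)m+\lambda c\,\gamma(R).$$

The choice of $\lambda$ gives $b+\lambda(1-c/2)=\Psi$, which proves the claim. ■

### B. Value queries

**Theorem 5.2:** Let $\varepsilon>0$, and consider a randomized algorithm that knows the loss in (9) and makes at most $Q$ value queries to $g$. There is a penalty satisfying Assumptions 2 and 3 on which it attains ratio $\rho-\varepsilon$ with probability at most $(Q+1)e^{-\varepsilon^2n/16}$.

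*Proof:* Put $\delta=\varepsilon/4$. Form $R$ by choosing one element from each pair, uniformly and independently. Define

$$\gamma_*(S)=\min\{m,|S|\},\qquad\gamma_R(S)=\min\Big\{m,\ |S\setminus R|+\min\big\{|S\cap R|,(\tfrac12+\delta)m\big\}\Big\}.$$

Both are admissible in (9), because truncation preserves monotone submodularity.

Fix $S$ with $|S|\le m$. The two functions differ at $S$ only if $|S\cap R|>(\frac12+\delta)m$. The variable $|S\cap R|$ is a sum of $m$ independent $\{0,1\}$-valued variables, and its mean is at most $m/2$. Hoeffding's inequality gives

$$\Pr[\gamma_R(S)\ne\gamma_*(S)]\le e^{-2\delta^2m}.\tag{10}$$

If $|S|>m$, apply (10) to a fixed $m$-element subset of $S$. Monotonicity then gives (10) for $S$ as well.

Fix the algorithm's random choices and run it with $\gamma_*$. Its queries and the support of its output form at most $Q+1$ sets that do not depend on $R$. Except with probability $(Q+1)e^{-2\delta^2m}$, the functions $\gamma_R$ and $\gamma_*$ agree on all of them.

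On that event, the run with $\gamma_R$ returns the same point $\mathbf x$. Since $\gamma_*\ge\tau$, Lemma 5.1 gives $F(\mathbf x)\ge m$. It also gives $F^*\le(\Psi+\delta)m$. Finally,

$$(\rho-\varepsilon)(\Psi+\delta)<1-\varepsilon/2+2\delta=1,$$

so $\mathbf x$ does not have ratio $\rho-\varepsilon$. Averaging over the algorithm's random choices shows that some fixed $R$ has the stated property. ■

**Corollary 5.3:** Every ratio in Table I is optimal among randomized algorithms that make $2^{o(n)}$ value queries to $g$ and succeed with constant probability. In particular, exact minimization takes exponentially many queries on $\mathcal G$ and $\mathcal D$ whenever $c>0$, and on $\mathcal W_\kappa$ whenever $c>0$ and $\kappa>1$.

*Proof:* For $\mathcal D$ and $\mathcal W_\kappa$, substituting Table II into (2) gives the reciprocal of the ratio in Table I.

For $\mathcal G$, choose $\mu$ so that $d=\xi$. Then $b=1/(2-\xi)$, and the first term of $\Psi_c(b,d)$ is (8). The second term is no larger, because $c\ge\xi$. Theorems 4.5 and 5.2 now match in all three cases. ■

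### C. Explicit penalties

The same barrier appears when the penalty is part of the input. Consider a graph on $[n]$ in which every pair is an edge. Let $\Gamma(T)$ be the set of vertices with a neighbor in $T$, and define

$$\gamma(S)=\min_{T\subseteq[n]}\Big\{|S\setminus T|+\tfrac12|\Gamma(T)|\Big\}.\tag{11}$$

The expression in braces is jointly submodular in $(S,T)$, so its minimum over $T$ is submodular in $S$ [8]. The function $\gamma$ is also monotone, with $\gamma(\varnothing)=0$ and $\gamma(\{i\})\le1$. A minimizing $T$ can be found in polynomial time [14].

**Theorem 5.4:** Fix a cell with rational parameters, a rational $c$, and $0<\varepsilon\le\rho-1$. Suppose that a polynomial-time algorithm, given the graph, attains ratio $\rho-\varepsilon$ on the instances defined by (9) and (11). Then minimum vertex cover has a polynomial-time $(2-\varepsilon/16)$-approximation.

*Proof:* Put $\delta=\varepsilon/32$. By the Nemhauser–Trotter reduction [17], it suffices to treat graphs on $\nu$ vertices whose minimum cover has at least $\nu/2$ vertices.

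Compute a maximal matching, with $m$ edges. Take its edges as the pairs, and build (9) and (11) on the subgraph induced by the matched vertices. Run the assumed algorithm, let $S$ be the support of its output $\mathbf x$, and let $T$ attain $\gamma(S)$. The set $Z=T\setminus\Gamma(T)$ is independent. Return the smaller of two covers: the matched vertices, or all vertices outside $Z$.

If the minimum cover has at least $(\frac12+\delta)\nu$ vertices, then every cover has ratio $2/(1+2\delta)\le2-2\delta$. If $2m\le(1-\delta)\nu$, then the matched vertices have ratio $2-2\delta$. Assume that neither holds.

The matched vertices then contain an independent set $R$ with

$$|R|\ge(\tfrac12-2\delta)\nu\ge(1-4\delta)m.$$

This set has at most one element in each pair and is disjoint from $\Gamma(R)$. Hence $\gamma(R)\le\frac12(2m-|R|)\le(\frac12+2\delta)m$. Lemma 5.1 gives $F^*\le(\Psi+6\delta)m$, and so

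$$F(\mathbf x)\le(1-\varepsilon/2+12\delta)m=(1-4\delta)m.$$

By the first part of Lemma 5.1, $\tau(S)-\gamma(S)\ge4\delta m$.

Every vertex of a pair that meets $T$ lies in $T$ or in $\Gamma(T)$. Thus $2\tau(T)\le|Z|+|\Gamma(T)|$. Since $\tau(S)\le|S\setminus T|+\tau(T)$, we obtain

$$|Z|\ge2\big(\tau(S)-\gamma(S)\big)\ge8\delta m\ge\delta\nu.$$

The vertices outside $Z$ therefore form a cover of ratio $2-2\delta$. ■

When $c=1$, the bound on $\gamma(\{i\})$ is unnecessary, and the proof also works with $\gamma(S)=\frac12|\Gamma(S)|$ and $T=S$. The penalty is then a multiple of the number of overlapping groups that meet the support.

Approximating vertex cover within a constant below two is NP-hard under the Unique Games Conjecture [18]. A recent preprint [19] states this hardness without the conjecture. Under either premise, improving an entry of Table I by a constant is NP-hard whenever that entry exceeds $1$. Irrational parameters are covered by taking nearby smaller rational values, since $\Psi$ is continuous in them.

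### D. Signal denoising

The losses in (9) have disconnected interaction graphs. We now transfer the query bound to the loss (DN) on a path.

**Corollary 5.5:** Fix $\mu>0$ and $\varepsilon>0$, and let

$$\rho_\mu=\Big(1-\frac{\mu}{(1+2\mu)(1+4\mu)}\Big)^{-1}.$$

Consider the loss (DN) with the period-four signal $\mathbf y=(1,-1,-1,1,\dots)$, and let $n$ be a multiple of $2\lceil8/\varepsilon\rceil$. Attaining ratio $\rho_\mu-\varepsilon$ with constant probability, for every penalty satisfying Assumption 2, takes $2^{\Omega(n)}$ value queries.

*Proof:* Let $k=\lceil8/\varepsilon\rceil$, $\delta=\varepsilon/8$ and $n=2km$. Up to the order of its two variables, each pair carries the first cell of Table II. The remaining terms of (DN) are nonnegative, and each joins two indices with equal values of $y_i$. For this cell, $b+(1-d)/2=1/\rho_\mu$.

Divide the path into $m$ segments of $k$ pairs. Split each segment into two *groups* according to the sign of $y_i$. Let $\bar S$ be the set of groups that meet $S$, and put

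$$g(S)=k(1-d)\,\gamma(\bar S).$$

Here $\gamma$ is $\gamma_*$ or $\gamma_R$ from the proof of Theorem 5.2, defined on the $2m$ groups, with $R$ choosing one group per segment. The map $S\mapsto\bar S$ is monotone and preserves unions, so $g$ satisfies Assumption 2.

A segment that misses the support has loss at least $k$, and any other segment has loss at least $kd$. Also, $\gamma_*(\bar S)$ is at least the number of segments that meet $S$. Hence $F(\mathbf x)\ge km$ whenever $\gamma$ agrees with $\gamma_*$ on the groups met by $\operatorname{supp}(\mathbf x)$.

Now set $x_i=y_i/(1+2\mu)$ on the groups in $R$, and $x_i=0$ elsewhere. Every pair has loss $b$. The terms joining consecutive pairs vanish within a segment. Between segments, each is at most $\mu/(1+2\mu)^2\le1$. For the penalty built from $\gamma_R$, this gives

$$F^*\le km\big(1/\rho_\mu+\delta+1/k\big)\le km\big(1/\rho_\mu+\varepsilon/4\big).$$

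The argument following (10) now bounds the success probability with $Q$ queries by $(Q+1)e^{-2\delta^2m}$. ■

At $\mu=\sqrt2/4$ we have $\rho_\mu=(2+4\sqrt2)/7$, so Algorithm 1 is optimal for (DN) itself. At the value $\mu=0.8$ used in [2], the optimal ratio lies between $1.079$ and $1.094$.

### E. Discussion

It is observed in [2] that any lattice order satisfying its assumptions would suffice for exactness. No such order exists in general for (DN). For the first cell with $\mu>0$,

$$h(\varnothing)+h(\{1,2\})-h(\{1\})-h(\{2\})=\frac{2\mu}{(1+2\mu)(1+4\mu)}>0,$$

whereas a suitable order would make $h$ submodular by [2, Theorem 3.3].

Knowing the signs in advance does not remove the difficulty. The good solutions in Theorem 5.2 all satisfy $x_{2j-1}\ge0\ge x_{2j}$, so the same lower bound holds on that fixed orthant.

Our lower bounds concern classes of penalties, and individual penalties can be easier. For example, the penalty paired with (DN) in [2] is additive over maximal runs of nonzero entries. That instance can be solved exactly by dynamic programming along the path.

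## VI. Conclusion

The exactness of joint continuous and discrete submodular minimization does not extend to signed variables, even for quadratic denoising on a path. For three classes of nonnegative losses and every curvature bound, we determined the best ratio achievable with polynomially many value queries. One submodular minimization on $4n$ elements, followed by a comparison of four supports, attains all of these ratios.

We have not determined the optimal ratio for (DN) at every fixed $\mu$. It also remains open whether penalties that count disjoint groups admit better polynomial-time guarantees.
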